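# A Coin-Tossing Proof of the Support Bound for Gaussian Process Clustering

Claude

*Autonomous unpublished manuscript*

**This letter gives a short proof of Kim and Lee's theorem that the predictive variance of a gaussian process estimates the support of a distribution. A fair coin decides whether each training point is replaced by a fresh one, and a perceptron tries to guess the coins. Its number of mistakes is exactly binomial, yet that number would too often be small if much probability lay outside the estimated support. One application of Markov's inequality then gives the bound for all margins at once, with smaller constants. No result from learning theory is assumed. We also correct the statement at very small margins, where it is false as printed.**

## 1 Introduction

The predictive variance of gaussian process regression is low near the training data and high far from them (Rasmussen & Williams, 2006). Kim and Lee (2007) used its level sets to estimate the support of a distribution and to define clusters. Their main result, theorem 1, bounds the probability that a new point falls outside a slightly enlarged level set. They write the variance as an affine function in a feature space and then invoke theorem 17 of Schölkopf, Platt, Shawe-Taylor, Smola, and Williamson (1999). The difficulty lies in that theorem, which rests on a double-sample argument and on covering numbers of linear classes.

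Several other routes to such margin bounds are known. Zhang (2002) derived the covering numbers from the perceptron mistake bound of Block (1962) and Novikoff (1962). PAC-Bayesian proofs perturb the weight vector with gaussian noise, change measure, and then tune and remove the noise (Langford & Shawe-Taylor, 2002; McAllester, 2003). Larsen and Schalburg (2025) obtained tight bounds by random projection and rounding.

The closest work, and the simplest route we know of, is that of Høgsgaard (2026) on voting classifiers. Its key idea, also used by Hanneke and Kontorovich (2026) for support vector machines, is to require every point of a ghost sample to be an error. Høgsgaard tunes the size of the ghost sample to the target error, averages over subsets of the pooled sample, bounds a VC dimension by a Rademacher average, and applies Sauer's lemma. This treats one margin, so Kim and Lee's statement would also require a union bound over margins.

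In this letter, we keep that key idea and dispense with all five of these steps. As in Vapnik and Chervonenkis (1971), each training point is paired with a ghost and a coin is tossed for each pair. We reveal only the member that the coin selects. If the error probability is $p$, all revealed ghosts are errors with probability exactly $((1+p)/2)^N$, and we compare this with the chance of guessing almost all the coins. To our knowledge, this comparison is new. Describing a labeling by the mistakes of an online learner is a known device (Ben-David, Pál, & Shalev-Shwartz, 2009), and our weighting of the binomial distribution resembles that of Seeger (2002).

Section 2 fixes notation, and section 3 contains the whole proof. Section 4 is an independent supplement on Kim and Lee's second theorem, which concerns the flow used to label clusters. Section 5 shows by examples why the printed statements need correction.

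## 2 Review of the Variance Function

Let $X=(\mathbf x_1,\ldots,\mathbf x_N)$ be drawn independently from a distribution $P$ on $\Re^d$. The covariance function, without its noise term, is

$$K(\mathbf x,\mathbf y)=v_0\exp\Big\{-\frac12\sum_{m=1}^d l_m(x^m-y^m)^2\Big\}+v_1=\langle\Phi(\mathbf x),\Phi(\mathbf y)\rangle, \tag{2.1}$$

where $v_0,l_m>0$, $v_1\ge0$, and $\Phi$ maps into a Hilbert space. Let $\mathbf G$ be the matrix with entries $K(\mathbf x_i,\mathbf x_j)$, and let $\mathbf C=\mathbf G+v_2\mathbf I$, with $v_2\ge 0$, be invertible. Writing $\mathbf k$ for the vector with entries $K(\mathbf x,\mathbf x_i)$ and $\kappa$ for the constant prior variance, we have

$$\sigma^2(\mathbf x)=\kappa-h(\mathbf x),\qquad h(\mathbf x)=\mathbf k^T\mathbf C^{-1}\mathbf k. \tag{2.2}$$

As Kim and Lee observed, expanding the quadratic form gives

$$h(\mathbf x)=\langle w,\Phi(\mathbf x)\otimes\Phi(\mathbf x)\rangle,\qquad w=\sum_{i,j}(\mathbf C^{-1})_{ij}\,\Phi(\mathbf x_i)\otimes\Phi(\mathbf x_j). \tag{2.3}$$

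Tensors carry the usual inner product, so $\|\Phi(\mathbf x)\otimes\Phi(\mathbf x)\|=\|\Phi(\mathbf x)\|^2$ and $\|w\|^2=\operatorname{tr}((\mathbf C^{-1}\mathbf G)^2)>0$. We write log for the logarithm to base 2.

## 3 Support Estimate from Coin Tossing

**Definition.** *For a sample $X$ and $\gamma>0$, put*

$$\theta=\max_i\sigma^2(\mathbf x_i),\qquad \hat\gamma=\gamma/\|w\|,\qquad p_\gamma=P\{\mathbf x:\sigma^2(\mathbf x)>\theta+2\gamma\}.$$

Two points about the original statement need comment. First, it contains a term that vanishes with the slack $\mathcal D=\sum_i\max\{0,\kappa-\theta-h(\mathbf x_i)\}$. The choice of $\theta$ makes $\mathcal D=0$, so we omit that term.

Second, it contains the factor $\log(c_2\hat\gamma^2N)$, which drives the printed bound to $-\infty$ as $\gamma\to0$. This factor needs a floor, and section 5 shows that a floor of zero is not enough. We use $10^{-3}$. Equation 3.1 is therefore exactly the printed bound whenever $c_2\hat\gamma^2N\ge1.0007$.

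**Theorem 1.** *Suppose that the features lie in the unit ball, $\|\Phi(\mathbf x)\|\le1$, and let $0<\delta<1$. With probability at least $1-\delta$ over $X$, for all $\gamma>0$,*

$$p_\gamma\le\frac2N\Big(k+\log\frac{N^2}{2\delta}\Big),\qquad k=\frac{c_1L}{\hat\gamma^2}+2, \tag{3.1}$$

*where $L=\max\{\log(c_2\hat\gamma^2N),10^{-3}\}$, $c_1=4c^2$, $c_2=\ln(2)/c^2$, and $c=103$. On the same event, whenever $\hat\gamma^2N\ge4$,*

$$p_\gamma\le\frac1N\Big(\frac{4\log(\hat\gamma^2N)}{\hat\gamma^2}+\log\frac{N+1}{\delta}\Big). \tag{3.2}$$

**Proof.** Draw points $\mathbf y_1,\ldots,\mathbf y_N$ from $P$ and fair signs $s_1,\ldots,s_N$, independently of each other and of $X$. Let $\xi_i=\mathbf x_i$ if $s_i=+1$ and $\xi_i=\mathbf y_i$ if $s_i=-1$. Put $z_i=(\Phi(\xi_i)\otimes\Phi(\xi_i),1)$, so that $\|z_i\|^2\le2$.

Starting from $u=0$, guess the signs in order. Guess $s_i=+1$ if $\langle u,z_i\rangle\ge0$ and $s_i=-1$ otherwise. After a wrong guess, add $s_iz_i$ to $u$. Let $M$ be the number of wrong guesses. Each has $s_i\langle u,z_i\rangle\le0$, so the final vector satisfies $\|u\|^2\le2M$.

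*The coins cannot be guessed.* Whatever the signs are, the sequence $\xi=(\xi_1,\ldots,\xi_N)$ has law $P^N$, so it is independent of them. Given $\xi$ and the earlier signs, each guess is thus wrong with probability $1/2$. Hence $\Pr(M=j)=2^{-N}\binom Nj$, and

$$Z(X)=2^N\,E\Big[\tbinom NM^{-1}\,\Big|\,X\Big]$$

has mean $N+1$. By Markov's inequality, $Z(X)\le(N+1)/\delta$ with probability at least $1-\delta$. Fix such an $X$, and take any $\gamma$ with $b:=4/\hat\gamma^2\le N$. We may assume that $p_\gamma>0$.

*Points outside the support give the coins away.* Let $A$ be the event that for every $i$, either $s_i=+1$ or $\sigma^2(\mathbf y_i)>\theta+2\gamma$. Then

$$\Pr(A\mid X)=\Big(\frac{1+p_\gamma}{2}\Big)^N. \tag{3.3}$$

Put $\tau=\kappa-\theta-\gamma$ and $a=(w,-\tau)$. We have $h\ge\tau+\gamma$ at the training points and $h<\tau-\gamma$ wherever $\sigma^2>\theta+2\gamma$. Both kinds of point exist and $|h|\le\|w\|$, so $|\tau|\le\|w\|$. On $A$, every $i$ satisfies $s_i\langle a,z_i\rangle=s_i(h(\xi_i)-\tau)\ge\gamma$. Summing over the wrong guesses gives

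$$\gamma M\le\langle a,u\rangle\le\sqrt2\,\|w\|\sqrt{2M},\qquad\text{that is,}\qquad M\le b. \tag{3.4}$$

*Comparison.* For $M\le b\le N$, the binomial theorem gives $\binom NM(b/N)^b\le(1+b/N)^N\le e^b$. Restricting the expectation in $Z(X)$ to $A$, we obtain

$$(1+p_\gamma)^N\Big(\frac{b}{eN}\Big)^b\le Z(X)\le\frac{N+1}\delta. \tag{3.5}$$

Take logarithms. Since $p\le\log(1+p)$ on $[0,1]$ and $eN/b\le\hat\gamma^2N$, equation 3.2 follows.

It remains to compare constants. We have $c_1=42436$, $1/c_2<2^{14}$, and $L\ge10^{-3}$. Therefore $4\log(\hat\gamma^2N)\le4(L+14)\le2c_1L$. Also $\log((N+1)/\delta)\le2+\log(N^2/(2\delta))$. So equation 3.2 implies equation 3.1 when $\hat\gamma^2N\ge4$. When $\hat\gamma^2N<4$, the right side of equation 3.1 exceeds $c_1L/2>1$, and there is nothing to prove. ∎

**Remarks.** (1) The original assumption that $P$ has no atoms is not needed. (2) The variable $Z(X)$ involves neither $\gamma$ nor $w$, which is why no union bound appears. The conclusion holds simultaneously for all weight vectors, so the noise level $v_2$ may be chosen after seeing the data. (3) The particular form of equation 2.1 was not used. The proof applies to any measurable kernel with constant prior variance and features in the unit ball.

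## 4 Convergence of the Clustering Flow

Kim and Lee label a point by following the flow

$$\frac{d\mathbf x}{dt}=-\nabla\sigma^2(\mathbf x). \tag{4.1}$$

An equilibrium is *nondegenerate* if the Hessian of $\sigma^2$ there is invertible, and *stable* if it is positive definite. Their theorem 2 asserts that every trajectory approaches an equilibrium and that almost every trajectory approaches a stable one. Both assertions can fail (see section 5), so we prove a corrected version. The ideas are classical: Barbalat's argument (Khalil, 2002) and an invariant cone (Katok & Hasselblatt, 1995). The stable manifold theorem is not needed.

**Theorem 2.** *Suppose that all equilibria are nondegenerate. Then every trajectory converges to an equilibrium or tends to infinity, and the latter is impossible if $v_1=0$. The points attracted to equilibria that are not stable form a set of Lebesgue measure zero.*

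**Proof.** The smooth function $f=\sigma^2$ and its first two derivatives are bounded, so the flow exists for all time and consists of diffeomorphisms. Along a trajectory, $\|\nabla f\|^2=-df/dt$ is integrable and has a bounded derivative, so it tends to zero.

A trajectory that does not tend to infinity therefore has a limit point $\mathbf p$ with $\nabla f(\mathbf p)=0$. By nondegeneracy, $\|\nabla f\|$ has a positive minimum on each small sphere about $\mathbf p$. The trajectory eventually stops meeting that sphere and must then stay inside it. So it converges to $\mathbf p$. If $v_1=0$, then $h$ is positive, vanishes at infinity, and is nondecreasing along trajectories, which rules out escape.

Now suppose that the Hessian $\mathbf H$ at $\mathbf p$ has an eigenvector $\mathbf e$ with negative eigenvalue. Let $\mu>0$ be the least absolute value of its eigenvalues, and choose a closed ball about $\mathbf p$ on which $\|\nabla^2f-\mathbf H\|\le\mu$. Let $S$ be the Borel set of points whose trajectories stay in this ball and converge to $\mathbf p$. The difference $\Delta$ of two such trajectories satisfies $\Delta'=-(\mathbf H+\mathbf E(t))\Delta$ with $\|\mathbf E(t)\|\le\mu$. Hence

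$$\frac{d}{dt}\Delta^T\mathbf H\Delta=-2\|\mathbf H\Delta\|^2-2(\mathbf H\Delta)^T\mathbf E\Delta\le0. \tag{4.2}$$

Since $\Delta\to0$, we get $\Delta(0)^T\mathbf H\Delta(0)\ge0$. Thus $S$ meets each line parallel to $\mathbf e$ at most once, and it is null by Fubini's theorem. The basin of $\mathbf p$ is the union of the preimages of $S$ under the flow at integer times, so it is also null. Finally, the equilibria are isolated and hence countable. ∎

## 5 Counterexamples to the Printed Statements

**5.1 A Positive Floor Is Needed in Theorem 1.** At the margin with $c_2\hat\gamma^2N=1$, the printed bound is $(2/N)\log(2N^2/\delta)$, which tends to zero. Take $K(x,y)=e^{-(x-y)^2}$ on $\Re$, $v_2=1$, and $q=10^{-5}$. Let $P$ mix the uniform distributions on $[0,\eta]$ and $[0,1/\eta]$ with weights $1-q$ and $q$. Let $n$ count the training points from the wide component.

For fixed $N$ and $\eta\to0$, the matrix $\mathbf G$ converges in probability to a block diagonal matrix with an all-ones block of size $N-n$ and an identity block of size $n$. In the limit, $\|w\|^2\le1+n/4$, every $h(x_i)$ is at least $1/2$, and $h$ vanishes at a fresh point from the wide component.

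Since $n/N\to q$ and $q/(4c_2)<0.039$, the margin in question satisfies $\gamma^2=\|w\|^2/(c_2N)<0.04$, and so $2\gamma<0.4$, with probability near 1 when $N$ is large and then $\eta$ is small. Consequently $p_\gamma>q/2$ with probability near 1, while the printed bound is below $q/2$. It then fails at every smaller margin too.

Thus the printed bound is false for $c_2\hat\gamma^2N\le1$ and true for $c_2\hat\gamma^2N\ge1.0007$. We have not located the exact transition between these two values.

**5.2 Trajectories Can Escape.** Take $K(\mathbf x,\mathbf y)=e^{-\|\mathbf x-\mathbf y\|^2}+v_1$ with $v_1>0$ and $v_2=0$, and the data points $(\pm1/2,0)$ and $(0,1/10)$. Solving for $\alpha=\mathbf C^{-1}\mathbf 1$ shows that $\alpha_3$ has the sign of $1+e^{-1}-2e^{-0.26}$, which is negative. With $g_i=e^{-\|\mathbf x-\mathbf x_i\|^2}$,

$$h=\text{const}+2v_1\alpha^T\mathbf g+\mathbf g^T\mathbf C^{-1}\mathbf g.$$

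The vertical axis is invariant by symmetry. On it, $dy/dt=\partial_yh\sim2v_1\alpha_3\,\partial_yg_3>0$ as $y\to\infty$. A trajectory that starts high enough on the axis therefore tends to infinity.

**5.3 Degenerate Equilibria Can Attract Open Sets.** Take $K(x,y)=e^{-(x-y)^2/2}$, $v_2=1$, and the data points $\pm r$. Then $h(x)$ is a positive multiple of $e^{-x^2}(1+B\sinh^2rx)$, where $B=4/(2-e^{-2r^2})$. By continuity, $Br^2=1$ for some $r$ with $0<r^2<1/2$. For this $r$,

$$\ln h(x)=\text{const}-\Big(\frac12-\frac{r^2}3\Big)x^4+O(x^6).$$

The origin attracts an interval, but its Hessian is zero, so it is not stable in the sense of section 4.

## 6 Conclusion

The support bound for gaussian process clustering follows from the fact that fair coins cannot be predicted. The proof uses only the Cauchy–Schwarz inequality, Markov's inequality, and the binomial theorem. It covers all margins at once and lowers the leading constant from $2c_1=84872$ to 4. Since it uses little about the variance beyond equation 2.3, it leaves open whether the special form of $w$ allows the factor $\log(\hat\gamma^2N)$ to be removed.

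## References

Ben-David, S., Pál, D., & Shalev-Shwartz, S. (2009). Agnostic online learning. In *Proceedings of the 22nd Conference on Learning Theory*.

Block, H. D. (1962). The perceptron: A model for brain functioning. I. *Reviews of Modern Physics, 34*, 123–135.

Hanneke, S., & Kontorovich, A. (2026). *Sharp margin-based generalization bounds for realizable SVM*. arXiv:2609.17845.

Høgsgaard, M. M. (2026). *Tight generalization bound for AdaBoost*. arXiv:2607.26838.

Katok, A., & Hasselblatt, B. (1995). *Introduction to the modern theory of dynamical systems*. Cambridge: Cambridge University Press.

Khalil, H. K. (2002). *Nonlinear systems* (3rd ed.). Upper Saddle River, NJ: Prentice Hall.

Kim, H.-C., & Lee, J. (2007). Clustering based on gaussian processes. *Neural Computation, 19*, 3088–3107.

Langford, J., & Shawe-Taylor, J. (2002). PAC-Bayes and margins. In *Advances in neural information processing systems, 15*. Cambridge, MA: MIT Press.

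Larsen, K. G., & Schalburg, N. (2025). *Tight generalization bounds for large-margin halfspaces*. arXiv:2502.13692.

McAllester, D. (2003). Simplified PAC-Bayesian margin bounds. In *Proceedings of the 16th Conference on Learning Theory* (pp. 203–215). Berlin: Springer.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata, 12*, 615–622.

Rasmussen, C. E., & Williams, C. K. I. (2006). *Gaussian processes for machine learning*. Cambridge, MA: MIT Press.

Schölkopf, B., Platt, J., Shawe-Taylor, J., Smola, A. J., & Williamson, R. C. (1999). *Estimating the support of a high-dimensional distribution* (Tech. Rep. MSR-TR-99-87). Redmond, WA: Microsoft Research.

Seeger, M. (2002). PAC-Bayesian generalisation error bounds for gaussian process classification. *Journal of Machine Learning Research, 3*, 233–269.

Vapnik, V. N., & Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications, 16*, 264–280.

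Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research, 2*, 527–550.
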